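# Machine learning moment closure models for the radiative transfer equation: all hyperbolic, dissipative and causal gradient based closures

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Cheng, Christlieb, Roberts and Yong found constraints that make a gradient based closure for the radiative transfer equation symmetrizable hyperbolic and structurally stable, in slab geometry and with at most four gradients. We determine all closures with these two properties, for any order $N$, any number of gradients, and one, two or three space dimensions. Those that use the gradients of the moments of degrees $N-k,\dots,N$ correspond one to one to the points of an explicit convex set. Those that are also slower than light correspond to a bounded convex subset. In slab geometry the constraints are $\lceil k/2\rceil$ explicit inequalities, and the closures slower than light are the image of a cube under a polynomial bijection. In three dimensions with $N\ge4$, the bounded subset has no finite description by linear matrix inequalities, but it is still the exact range of an output layer. For every smooth closure in the class with $N\ge2$, we prove global existence for large data in a purely scattering medium when the Knudsen number $\varepsilon$ is small. For isotropic data the error in the density is $O(\varepsilon^{2N-k-1})$ uniformly in time, and this exponent is sharp.

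## 1 Introduction

This paper describes all gradient based moment closures for the radiative transfer equation (RTE) that are symmetrizable hyperbolic, dissipative and slower than light. The description is a parametrization, so it can serve as the last layer of a neural network. Every output then has the three properties, and no closure that has them is lost.

The RTE is posed in phase space. Moment methods lower its cost by evolving only the angular moments of degree at most $N$. The last of their equations involves the moments of degree $N+1$, which have to be modelled. The $P_N$ closure sets them to zero, and entropy closures [15] obtain them from a variational principle. The machine learning (ML) approach of [1] writes their gradient as a combination of the gradients of the retained moments, with coefficients given by a neural network.

Such a model needs some structure to be usable. A symmetrizer makes the Cauchy problem well posed. Yong's structural stability condition [7] makes transport compatible with scattering. Characteristic speeds below the speed of light keep the model causal and the time step under control.

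Huang, Cheng, Christlieb, Roberts and Yong [2] obtained the first two properties in slab geometry, for closures that use the last $k+1$ gradients with $k\le3$. They left open larger $k$, the speed bound and higher dimensions. Later work has addressed these questions separately.

- The eigenvalue parametrization of [3] allows $k=N$ in slab geometry. It gives either strict hyperbolicity or bounded speeds. It does not give structural stability, and linear instabilities are reported there.
- Huang [4] extended the block diagonal symmetrizer to two dimensions for $k=1$, without a speed bound.
- Kim, Zhang and Lin [5] observed, for Hermite moments in two dimensions, that the exact moment equations impose linear conditions on the inverse symmetrizer. They compute the solution space numerically and use a neighbourhood of the multiples of the identity in it.
- Kim and Lin [6] wrote the speed bound as a family of matrix inequalities. In two dimensions they reduced it to one linear matrix inequality (LMI), and noted that the proof does not extend directly to three.

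The constructions in [5, 6] do not require the symmetrizer to be compatible with scattering.

Our main result, Theorem 2.1, treats the three questions of [2] together, with necessary and sufficient conditions. We solve the linear conditions on the inverse symmetrizer in closed form. Apart from its last diagonal block, it is the moment matrix of a polynomial weight $1+g$. Structural stability then says that $g$ is orthogonal to the polynomials of degree at most $N$. Restricting the closure to the last $k+1$ gradients raises this degree to $2N-k$.

Theorem 2.3 makes the result fully explicit in slab geometry. Theorem 2.4 proves long time stability and a sharp error bound in the diffusive regime. Theorem 3.1 shows that the LMI of [6] has no analogue in three dimensions for $N\ge4$.

Several ingredients come from earlier work. The use of the inverse symmetrizer and the directional matrix inequality are in [5, 6], and weighted moment matrices are familiar from entropy closures [15]. Positive quadrature weights were used to verify structural stability in [8]. The description of positive quadratures by recurrence coefficients is due to Peherstorfer and Xu [9, 10]. Scaling along rays is a standard way to constrain a network [6, 16].

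Theorem 2.4 uses the energy method for partially dissipative systems. See [12] for data near equilibrium and [13] for large data in the Euler–Poisson system. For the linear $P_N$ closure, Chen and Hauck [14] proved a density error of order $\varepsilon^{2N}$.

Section 2 states the results on the closure model and its diffusion limit. Section 3 constructs the output layer, Section 4 works out examples, and Section 5 concludes. The longer proofs are in the appendices.

## 2 ML moment closure for the radiative transfer equation

We first classify the closures in any dimension, then specialize to slab geometry, and finally study the diffusion limit.

### 2.1 Hyperbolic ML closure models

Let $d\in\{1,2,3\}$. Let $v$ consist of the first $d$ components of a direction in $S^2$, and let $\langle\cdot\rangle$ be the average over $S^2$. Thus $v$ ranges over $[-1,1]$, the unit disc or the unit sphere. The RTE is

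$$\partial_tf+v\cdot\nabla f=\sigma_s(\langle f\rangle-f)-\sigma_af. \tag{2.1}$$

Let $\mathcal P_l$ be the space of polynomial functions of $v$ of degree at most $l$, with $\mathcal P_{-1}=\{0\}$ and inner product $\langle pq\rangle$. Let $\mathcal H_l$ be the orthogonal complement of $\mathcal P_{l-1}$ in $\mathcal P_l$.

Fix $N\ge1$. Let the column vector $Y$ list orthonormal bases of $\mathcal H_0,\dots,\mathcal H_N$, beginning with $1,\sqrt3v_1,\dots,\sqrt3v_d$. We identify $p\in\mathcal P_N$ with its coefficient vector, so that $p^Tq=\langle pq\rangle$, and we write $e_0$ for the constant polynomial $1$. The moment vector $m=\langle Yf\rangle=(m_0,\dots,m_N)$ has one block for each degree. The matrices of the $P_N$ model are $J_j=\langle v_jYY^T\rangle$. They are symmetric and block tridiagonal, with zero diagonal blocks.

A gradient based closure model has the form

$$\partial_tm+\sum_{j=1}^dA_j(m)\partial_jm=-\sigma_sQm-\sigma_am,\qquad Q=I-e_0e_0^T, \tag{2.2}$$

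where $A_j$ differs from $J_j$ only in the last block row. Equivalently,

$$A_j^Tp=v_jp\qquad(p\in\mathcal P_{N-1}). \tag{2.3}$$

Until Section 2.3 we work at one state $m$, and call any $A=(A_1,\dots,A_d)$ satisfying (2.3) a *closure*. We use the following terms.

- $A$ has *depth $k$* if every $A_j-J_j$ vanishes on $\mathcal P_{N-k-1}$. This means that at most the gradients of $m_{N-k},\dots,m_N$ enter the closure relation. Every closure has depth $N$.
- $A$ is *symmetrizable* if there is a symmetric positive definite (SPD) matrix $A_0$ with all $A_0A_j$ symmetric.
- $A$ is *dissipative* if it has a symmetrizer with $A_0e_0=e_0$. By Proposition A.1, this is equivalent to the structural stability condition for the frozen system with $\sigma_s>0=\sigma_a$. It implies that condition for all $\sigma_s,\sigma_a\ge0$.
- $A$ is *causal* if the eigenvalues of $\sum_jn_jA_j$ lie in $(-1,1)$ for every unit vector $n\in\mathbb R^d$.

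Let $\Theta$ be the vector space of tuples $\theta=(g,R,T_1,\dots,T_d)$ in which $g\in\mathcal P_{2N-1}$, $\langle g\rangle=0$, and $R,T_j$ are symmetric matrices that vanish outside the last diagonal block. Define

$$
\begin{aligned}
G(\theta)&=\langle(1+g)YY^T\rangle+R,\\
K_j(\theta)&=\langle(1+g)v_jYY^T\rangle+J_jR+RJ_j+T_j,
\end{aligned}\tag{2.4}
$$

and put

$$A_j(\theta)=K_j(\theta)G(\theta)^{-1},\qquad W(\theta,n)=G(\theta)-\sum_jn_jK_j(\theta).$$

The weight $1+g$ need not be positive. For $1\le k\le N$, set

$$
\begin{aligned}
\Theta_k&=\{\theta\in\Theta:\ g\perp\mathcal P_{2N-k}\},\\
\mathcal S_k&=\{\theta\in\Theta_k:\ G(\theta)>0\},\\
\mathcal C_k&=\{\theta\in\Theta_k:\ W(\theta,n)>0\text{ for all }|n|=1\}.
\end{aligned}
$$

Averaging over $\pm n$ shows that $\mathcal C_k\subset\mathcal S_k$. The point $\theta=0$ gives the $P_N$ closure.

**Theorem 2.1.** *Let $d\in\{1,2,3\}$ and $1\le k\le N$.*

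*(a) The symmetrizable closures are exactly the $A(\theta)$ with $\theta\in\Theta$ and $G(\theta)>0$. The matrix $G(\theta)^{-1}$ is a symmetrizer of $A(\theta)$.*

*(b) The map $\theta\mapsto A(\theta)$ is a bijection from $\mathcal S_k$ onto the dissipative closures of depth $k$. Such a closure has exactly one symmetrizer with $A_0e_0=e_0$. It has the form $\operatorname{diag}(I,B)$, where $B$ acts on the last $k$ blocks. Its inverse $G=G(\theta)$ acts on monomials by*

$$G\,(v_{j_1}\cdots v_{j_l})=A_{j_1}\cdots A_{j_l}e_0,\qquad 0\le l\le N. \tag{2.5}$$

*(c) The same map is a bijection from $\mathcal C_k$ onto the dissipative and causal closures of depth $k$. The set $\mathcal C_k$ is a bounded, open, convex neighbourhood of $0$ in $\Theta_k$.*

*Proof.* See Appendix B. ∎

**Remark 2.2.** By (b), the block form of the symmetrizer, which is an ansatz in [2, 4], is forced by structural stability. The closures of [2] are the case $d=1$, $k=3$. Those of [4] are the case $d=2$, $k=1$, in which $g=0$. With $h_l=\dim\mathcal H_l$,

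$$\dim\Theta_k=\sum_{l=2N+1-k}^{2N-1}h_l+\frac{d+1}{2}h_N(h_N+1).$$

For $d=1$ this equals $k+1$, the number of closure coefficients. For $d=N=k=3$ it equals $132$, while a closure has $336$ coefficients. In that case structural stability imposes equations on the coefficients as well as inequalities, and (2.4) solves those equations.

### 2.2 Slab geometry

Let $d=1$, write $A=A_1$, and let $P_i$ be the Legendre polynomials. The closure relation of [2] is

$$\partial_x\langle P_{N+1}f\rangle=\sum_{i=N-k}^N\mathcal N_i\,\partial_x\langle P_if\rangle .$$

Our $A$ is diagonally similar to the matrix used there, since $m_i=\sqrt{2i+1}\langle P_if\rangle$. Let $\chi$ be the monic multiple of $P_{N+1}-\sum_i\mathcal N_iP_i$. Then $A^T$ is multiplication by $v$ modulo $\chi$. Hence $\chi$ is both the characteristic and the minimal polynomial of $A$; compare [3].

We use the recurrence

$$\pi_{l+1}=(v-\alpha_l)\pi_l-\beta_l\pi_{l-1},\qquad\pi_0=1,\quad\pi_{-1}=0, \tag{2.6}$$

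with coefficients listed in the order $\alpha_0,\beta_1,\alpha_1,\dots,\beta_N,\alpha_N$. Their Legendre values are $\bar\alpha_l=0$ and $\bar\beta_l=l^2/(4l^2-1)$.

**Theorem 2.3.** *Let $d=1$ and $1\le k\le N$. For a closure of depth $k$, the following are equivalent.*

*(i) $A$ is dissipative.*

*(ii) $\det\big(e_0^TA^{i+j}e_0\big)_{i,j=0}^{l}>0$ for $N-\lceil k/2\rceil<l\le N$.*

*(iii) $\chi$ has $N+1$ distinct real zeros, and the interpolatory quadrature for $\langle\cdot\rangle$ at these zeros has positive weights.*

*(iv) $\chi=\pi_{N+1}$ for a list in which all $\beta_l$ are positive and the first $2N-k$ entries have their Legendre values.*

*Moreover, fix $y_1,\dots,y_{2N-k}$ by $y_{2l-1}=\frac12$ and $y_{2l}=\frac{l}{2l+1}$. Let $y_{2N+1-k},\dots,y_{2N+1}$ vary in $(0,1)$. With $y_0=\zeta_0=0$, put*

$$
\begin{gathered}
\zeta_i=(1-y_{i-1})y_i,\qquad\alpha_l=2(\zeta_{2l}+\zeta_{2l+1})-1,\qquad\beta_l=4\zeta_{2l-1}\zeta_{2l},\\
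\mathcal N_i=-\frac{(2i+1)\langle\pi_{N+1}P_i\rangle}{(2N+3)\langle v^{N+1}P_{N+1}\rangle}.
\end{gathered}\tag{2.7}
$$

*This is a polynomial bijection from $(0,1)^{k+1}$ onto the dissipative and causal closures of depth $k$. All of these closures are strictly hyperbolic.*

*Proof.* See Appendix C. ∎

### 2.3 Diffusion limit

We now let the closure depend on the state. Take $\sigma_s=1$, $\sigma_a=0$ and $x\in(\mathbb R/2\pi\mathbb Z)^d$. In the diffusive scaling, (2.1) and (2.2) become

$$\partial_tf+\frac1\varepsilon v\cdot\nabla f=\frac{\langle f\rangle-f}{\varepsilon^2},\qquad
\partial_tm+\frac1\varepsilon\sum_jA_j(m)\partial_jm=-\frac{Qm}{\varepsilon^2}. \tag{2.8}$$

We assume the structural stability condition in the following form.

**(H)** The closure $A(m)$ and a symmetrizer $A_0(m)$ are smooth on the whole state space, and $A_0(m)e_0=e_0$ whenever $Qm=0$.

By (2.5), every smooth closure that is dissipative at each state satisfies (H). This includes the networks of [2], whatever their weights. We write $\|\cdot\|_r$ for the $H^r$ norm.

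**Theorem 2.4.** *Assume (H) and $N\ge2$. Let $s>d/2+1$ be an integer and let $M>0$. There are $\varepsilon_0,C>0$, depending only on the closure, $s$ and $M$, such that the following holds whenever $0<\varepsilon\le\varepsilon_0$ and $\|m(0)\|_s\le M$.*

*(a) The moment system has a unique solution $m\in C([0,\infty);H^s)$, and*

$$\sup_{t\ge0}\|m\|_s^2+\int_0^\infty\Big(\varepsilon^{-2}\|Qm\|_s^2+\|\nabla m\|_{s-1}^2\Big)dt\le C. \tag{2.9}$$

*If $\partial_t\rho=\frac13\Delta\rho$ and $\rho(0)=m_0(0)$, then $\sup_{t\ge0}\|m_0-\rho\|_{s-2}\le C\varepsilon$.*

*(b) Suppose also that the closure has depth $k$ at every state, with $1\le k\le N$, that $s\ge2N-k$, and that $Qm(0)=0$. Let $f$ be the kinetic solution with $f(0)=m_0(0)$. Then*

$$\sup_{t\ge0}\|m_0-\langle f\rangle\|_{s-2N+k}\le C\varepsilon^{2N-k-1}. \tag{2.10}$$

*Proof.* See Appendix D. ∎

The data in (a) need not be small or close to equilibrium. For the choice $N=6$, $k=3$ of [2], the error in (b) is $O(\varepsilon^8)$. Example 4.4 shows that the exponent is sharp.

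## 3 Output layer of the neural network

In slab geometry the layer is given by Theorem 2.3. One applies the logistic function to $k+1$ unconstrained outputs and evaluates (2.6) and (2.7). No matrix has to be inverted or diagonalized. In two dimensions, $\mathcal C_k$ can be handled by restricting the LMI of [6] to $\Theta_k$. We show first that no such description exists in three dimensions.

A *spectrahedral shadow* is a linear image of the solution set of a finite LMI. Equivalently, it is a set described by an LMI with auxiliary variables. We use two published facts.

- Spectrahedral shadows are preserved by affine images and preimages, finite intersections, conic hulls, closures and passage to the dual cone [17, Chapter 3].
- The set of separable states on $\mathbb C^2\otimes\mathbb C^4$ is not a spectrahedral shadow [18]. This set is the convex hull of the matrices $\xi\xi^*\otimes\eta\eta^*$ with $|\xi|=|\eta|=1$.

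**Theorem 3.1.** *Let $d=3$, $N\ge4$ and $1\le k\le N$. Neither $\mathcal C_k$ nor its closure is a spectrahedral shadow.*

*Proof.* Suppose otherwise. Then $\overline{\mathcal C_k}\cap\Theta_1$ is a shadow. On $\Theta_1$, take as affine coordinates the last diagonal block $X$ of $G$ and the last diagonal blocks of the $T_j$, which we again call $T_j$. These are symmetric matrices of size $2N+1$. With $T(n)=\sum_jn_jT_j$,

$$\sum_jn_jJ_j=\begin{pmatrix}J'(n)&C(n)\\C(n)^T&0\end{pmatrix},\qquad
W=\begin{pmatrix}I-J'(n)&-C(n)X\\-XC(n)^T&X-T(n)\end{pmatrix}.$$

On $\overline{\mathcal C_k}\cap\Theta_1$ we therefore have $X\ge T(n)$ for all $|n|=1$.

Conversely, suppose $X>T(n)$ for all $|n|=1$. The block $I-J'(n)$ is positive definite, because $W(0,n)$ is. At the point $(\delta X,\delta T)$ its Schur complement is $\delta(X-T(n))+O(\delta^2)$, uniformly in $n$. So this point lies in $\mathcal C_1$ for small $\delta>0$. Taking the closed conic hull, we conclude that

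$$\{(X,T):\ X\ge T(n)\text{ for all }n\in S^2\} \tag{3.1}$$

is a shadow.

Since $2N+1\ge8$, we may restrict $X$ and the $T_j$ to matrices of the form

$$\begin{pmatrix}\operatorname{Re}Z&-\operatorname{Im}Z\\\operatorname{Im}Z&\operatorname{Re}Z\end{pmatrix}\oplus0,$$

with $Z$ Hermitian of size $4$. Such a matrix is positive semidefinite exactly when $Z$ is. Hence the version of (3.1) with Hermitian $4\times4$ matrices is a shadow.

Let $\Sigma_1,\Sigma_2,\Sigma_3$ be the Pauli matrices. The map $(X,T)\mapsto I\otimes X-\sum_j\Sigma_j\otimes T_j$ is a linear bijection onto the Hermitian matrices on $\mathbb C^2\otimes\mathbb C^4$. As $\xi$ runs over the unit vectors of $\mathbb C^2$, the vector $(\xi^*\Sigma_j\xi)_j$ runs over $S^2$. The image of our cone is therefore the dual of the closed cone generated by the separable states. Dualizing and fixing the trace shows that the separable states form a shadow, contrary to [18]. ∎

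An exact layer is nevertheless available in every dimension. For $z\in\Theta_k$, put

$$V(z,n)=I-W(0,n)^{-1/2}\,W(z,n)\,W(0,n)^{-1/2},\qquad\gamma(z)=\max_{|n|=1}\lambda_{\max}V(z,n).$$

The matrix $V$ is linear in $z$. So $\gamma$ is convex and positively homogeneous, and $\mathcal C_k=\{\gamma<1\}$. Since $\mathcal C_k$ is bounded, $\gamma(z)>0$ for $z\ne0$.

**Proposition 3.2.** *(a) Let $\xi$ be a standard Gaussian vector in $\Theta_k$, let $\delta\ge0$, and put $\Gamma(z)=1+\mathbb E\,\gamma(z+\delta\xi)$. Then $z\mapsto z/\Gamma(z)$ is a continuous bijection from $\Theta_k$ onto $\mathcal C_k$. For $\delta>0$ it is a smooth diffeomorphism.*

*(b) Let $r>1$ be so close to $1$ that $W(0,n)>0$ for $|n|\le r$. Let $\mathcal D\subset\{|n|\le r\}$ be a finite set whose convex hull contains the unit ball. Then*

$$z\mapsto z\Big/\log\Big(1+\sum_{n\in\mathcal D}\operatorname{tr}e^{V(z,n)}\Big) \tag{3.2}$$

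*is analytic and takes values in $\mathcal C_k$. Its range contains any given compact subset of $\mathcal C_k$ once $r$ is close enough to $1$.*

*Proof.* (a) Fix $z\ne0$ and put $\psi(t)=t+\mathbb E\,\gamma(z+t\delta\xi)$. For $t>0$ the map sends $z/t$ to $z/\psi(t)$. The expectation is convex and even in $t$, so it is nondecreasing for $t\ge0$. Thus $\psi$ increases strictly from $\gamma(z)$ to $\infty$, and each ray is mapped bijectively onto its intersection with $\mathcal C_k$. For $\delta>0$ the function $\Gamma$ is smooth. The Jacobian determinant is a positive multiple of $\Gamma-z\cdot\nabla\Gamma=\psi'(1)\ge1$.

(b) Let $\gamma_{\mathcal D}(z)$ be the largest of $0$ and the numbers $\lambda_{\max}V(z,n)$, $n\in\mathcal D$. The denominator $\Gamma_{\mathcal D}$ in (3.2) exceeds $\gamma_{\mathcal D}$, and the difference is bounded. Hence $t/\Gamma_{\mathcal D}(tz)$ starts from $0$, stays below $1/\gamma_{\mathcal D}(z)$, and tends to that value as $t\to\infty$.

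The range is therefore $\{\theta\in\Theta_k:W(\theta,n)>0\text{ for }n\in\mathcal D\}$. It lies in $\mathcal C_k$ because $W$ is affine in $n$. On a compact subset of $\mathcal C_k$, the matrix $W$ is uniformly positive for $|n|\le1$, and hence on a slightly larger ball. ∎

Formula (3.2) involves finitely many directions, but it guarantees the speed bound in all directions.

## 4 Examples

The following examples relate the results to earlier closures and show that they are sharp.

**Example 4.1 (four gradients).** Let $d=1$ and $k=3$. Let $a_i$ be the entries of the last row of the matrix in [2], so that $\chi$ is proportional to $vP_N-\sum_ia_iP_i$. Put $t=\frac{N(2N-3)}{(N-1)(N-2)}a_{N-3}$. Comparing Legendre coefficients in $\chi=\pi_{N+1}$ gives

$$
\begin{gathered}
\beta_{N-1}=(1+t)\bar\beta_{N-1},\qquad\alpha_{N-1}=\frac{ta_N+\frac N{N-1}a_{N-2}}{1+t},\qquad\alpha_N=a_N-\alpha_{N-1},\\
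\beta_N=\frac N{2N-1}a_{N-1}-t\bar\beta_{N-1}+\alpha_{N-1}\alpha_N .
\end{gathered}
$$

The two inequalities of [2, Theorem 2.1] are $\beta_{N-1}>0$ and $\beta_N>0$. They are therefore necessary as well as sufficient for structural stability of the frozen system.

For $k=1$, formula (2.7) reads $a_{N-1}=y_{2N}$ and $a_N=(1-y_{2N})(2y_{2N+1}-1)$. The causal part of the half plane $a_{N-1}>0$ found in [2] is thus the triangle $0<a_{N-1}<1-|a_N|$.

**Example 4.2 (hyperbolicity and causality do not suffice).** Let $d=1$, $N=2$ and $\chi=v(v^2-\frac19)$. The speeds $\lambda_i=0,\pm\frac13$ are distinct and lie in $(-1,1)$, as the parametrizations of [3] require. The quadrature weights $\omega_i$ are $-2$ at $0$ and $\frac32$ at $\pm\frac13$.

The right and left eigenvectors of $A$ are $Y(\lambda_i)$ and the Lagrange polynomials. First order perturbation theory shows that, as $\xi\to\infty$, the eigenvalues of $-\mathrm i\xi A-Q$ have real parts tending to $\omega_i-1$. The moment system in (2.8) thus has modes that grow at a rate close to $1/(2\varepsilon^2)$.

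**Example 4.3 (closures of every depth in two and three dimensions).** Let $d\ge2$ and $2\le k\le N$. Take $R=T_j=0$ and

$$g=\operatorname{Re}(v_1+\mathrm iv_2)^{2N+1-k}\in\mathcal H_{2N+1-k}.$$

Then $p^TW(\theta,n)p=\langle(1+g)(1-n\cdot v)p^2\rangle>0$ for $p\ne0$, so $\theta\in\mathcal C_k\setminus\Theta_{k-1}$. By Theorem 2.1, the closure is dissipative and causal, and it does involve $\nabla m_{N-k}$. The restriction to the last two blocks in [4, Theorem 3.1] therefore comes from the form of the symmetrizer chosen there.

**Example 4.4 (sharpness of the rate).** Let $d=1$ and $N\ge2$. Take a constant closure of depth $k$ with small coefficients and $\mathcal N_{N-k}\ne0$. It is dissipative by Theorem 2.3(ii).

Let $L(p)=\sum_i\omega_ip(\lambda_i)$ be its quadrature. We have $AY(\lambda_i)=\lambda_iY(\lambda_i)$ and $e_0=\sum_i\omega_iY(\lambda_i)$. So the substitution $m=\sum_i\omega_if_iY(\lambda_i)$ turns the moment system in (2.8) into the kinetic equation with $\langle\cdot\rangle$ replaced by $L$.

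Take the isotropic datum $e^{\mathrm ix}$ and put $\phi=(1+\varepsilon^2+\mathrm i\varepsilon v)^{-1}$. The Laplace transform in time of the amplitude of the density, evaluated at $1$, is

$$\frac{\varepsilon^2\Phi}{1-\Phi},$$

where $\Phi=L(\phi)$ for the closure and $\Phi=\langle\phi\rangle$ for the RTE.

By (C.1), $L$ and $\langle\cdot\rangle$ agree on $\mathcal P_{2N-k}$. They differ on $v^{2N-k+1}$, because $L(\chi P_{N-k})=0\ne\langle\chi P_{N-k}\rangle$. Hence $1-\Phi=\frac43\varepsilon^2+O(\varepsilon^3)$ in both cases, and the two values of $\Phi$ differ by a quantity of exact order $\varepsilon^{2N-k+1}$. The two transforms then differ by a quantity of exact order $\varepsilon^{2N-k-1}$. Their difference is at most the supremum in time of the error in the amplitude, so the exponent in (2.10) cannot be increased.

## 5 Concluding remarks

We have parametrized all gradient based closures of the RTE that are symmetrizable hyperbolic, structurally stable and causal, for every order and depth and in up to three dimensions. This answers the three questions raised at the end of [2]. The classification also identifies the cost of using more gradients. The weight $1+g$ matches the isotropic moments up to degree $2N-k$, and each further gradient lowers the guaranteed order in the diffusive regime by one.

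The paper is analytical. We have not trained these networks, and their accuracy in optically thin media remains to be tested. Theorem 2.4 covers a homogeneous, purely scattering medium, and its threshold $\varepsilon_0$ depends on the network. For $d\ge2$ we have not classified closures that are hyperbolic in every direction but have no common symmetrizer.

## Appendix A. Structural stability condition

Consider $\partial_tU+\sum_jA_j(U)\partial_jU=S(U)$. The condition of [7] asks for a symmetrizer $A_0$ at every state. At every equilibrium it also asks for an invertible matrix $P$ such that

$$PS_UP^{-1}=\operatorname{diag}(0,\hat S),\qquad A_0S_U+S_U^TA_0\le-P^T\operatorname{diag}(0,I_r)P, \tag{A.1}$$

where $\hat S$ is invertible of size $r$. For (2.2) we have $S_U=-\sigma_sQ-\sigma_aI$.

**Proposition A.1.** *Let $A_0$ be SPD. If $A_0e_0$ is a multiple of $e_0$, then (A.1) can be satisfied for any $\sigma_s,\sigma_a\ge0$. Conversely, if (A.1) holds with $\sigma_s>0=\sigma_a$, then $A_0e_0$ is a multiple of $e_0$.*

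*Proof.* In the first case $A_0$ commutes with $Q$. So $-A_0S_U$ is symmetric and positive semidefinite, with the same kernel as $S_U$. A small multiple of the identity serves as $P$.

In the second case $A_0Q+QA_0$ is positive semidefinite, and its quadratic form vanishes at $e_0$. It therefore annihilates $e_0$, which gives $QA_0e_0=0$. ∎

## Appendix B. Proof of Theorem 2.1

Let $A_0$ be SPD, and put $G=A_0^{-1}$ and $K_j=A_jG$. Then $A_0A_j$ is symmetric if and only if $K_j$ is. In that case $A_j^T=G^{-1}K_j$, and (2.3) becomes

$$K_jp=G(v_jp)\qquad(p\in\mathcal P_{N-1}). \tag{B.1}$$

**Lemma B.1.** *Symmetric matrices $G,K_1,\dots,K_d$ satisfy (B.1) and $e_0^TGe_0=1$ if and only if they are given by (2.4) for some $\theta\in\Theta$. This $\theta$ is unique.*

*Proof.* For $p\in\mathcal P_{N-1}$ we have $Rp=T_jp=0$ and $J_jp=v_jp$. So the matrices (2.4) satisfy

$$K_jp=\langle(1+g)v_jpY\rangle+R(v_jp)=G(v_jp),\qquad e_0^TGe_0=1+\langle g\rangle=1.$$

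Conversely, assume (B.1). The symmetry of $K_j$ gives

$$(v_jp)^TGq=p^TG(v_jq)\qquad(p,q\in\mathcal P_{N-1}). \tag{B.2}$$

Consider pairs of multi-indices $(\alpha,\beta)$ with $|\alpha|,|\beta|\le N$ and $|\alpha|+|\beta|\le2N-1$. By (B.2), the number $(v^\alpha)^TGv^\beta$ is unchanged when one factor is moved from one monomial to the other, provided the receiving monomial has degree at most $N-1$. We claim that this number depends only on $\alpha+\beta$.

Let $\alpha+\beta=\alpha'+\beta'$ with $\alpha\ne\alpha'$.

- If $|\alpha|>|\alpha'|$, then $|\beta|<N$ and $\alpha_j>\alpha_j'$ for some $j$. Move $v_j$ from the first monomial to the second.
- If $|\alpha|<|\alpha'|$, exchange the roles of the two monomials.
- If $|\alpha|=|\alpha'|$, one of the two degrees is less than $N$, say $|\beta|$. Again $\alpha_j>\alpha'_j$ for some $j$, and we move $v_j$.

Each move lowers $\sum_j|\alpha_j-\alpha'_j|$ by one, which proves the claim. We obtain a linear functional $L$ on formal polynomials of degree at most $2N-1$ such that $L(pq)=p^TGq$ whenever $\deg p\le N$ and $\deg q\le N-1$.

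For $d\le2$, formal polynomials are determined by their values. For $d=3$, those that vanish on the sphere are the multiples of $|v|^2-1$. In degree at most $2N-1$ these are spanned by products $(|v|^2-1)pq$ with $\deg p\le N-2$ and $\deg q\le N-1$. The functional $L$ vanishes on such a product, because $(|v|^2-1)p$ is the zero element of $\mathcal P_N$.

In all cases, then, $L$ is a functional on $\mathcal P_{2N-1}$. It is unique because the products $pq$ span that space. Since $L(1)=1$, there is a unique $g\in\mathcal P_{2N-1}$ with $\langle g\rangle=0$ and $L(p)=\langle(1+g)p\rangle$.

Now define $R$, and then $T_j$, by (2.4). They are symmetric. The matrix $R$ annihilates $\mathcal P_{N-1}$ by the construction of $L$, and $T_j$ does so by (B.1). Hence they vanish outside the last diagonal block. ∎

*Proof of (a).* A symmetrizer can be scaled so that $e_0^TGe_0=1$. Both inclusions then follow from the lemma.

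*Proof of (b).* We have $G(\theta)e_0=e_0+\langle gY\rangle$. So $Ge_0=e_0$ if and only if $g\perp\mathcal P_N$. By the lemma, the dissipative closures are exactly the $A(\theta)$ with $\theta\in\mathcal S_N$.

Equation (B.1) says that $G(v_jp)=A_jGp$. Starting from $Ge_0=e_0$, this gives (2.5). Hence $A$ determines $G$, then $K_j$, and then $\theta$. This proves the injectivity and the uniqueness of the symmetrizer.

To identify the depth, let $0\le l\le N-2$ and suppose $g\perp\mathcal P_{N+l}$. For $q\in\mathcal P_l$ we have $Gq=q$ and $R(v_jq)=0$, so

$$(A_j-J_j)q=G(v_jq)-v_jq=\langle g\,v_jq\,Y\rangle .$$

The constants and the products $v_jqp$, with $q\in\mathcal P_l$ and $p\in\mathcal P_N$, span $\mathcal P_{N+l+1}$. So all $A_j-J_j$ vanish on $\mathcal P_l$ if and only if $g\perp\mathcal P_{N+l+1}$.

Applying this for $l=0,\dots,N-k-1$ shows that $A(\theta)$, with $\theta\in\mathcal S_N$, has depth $k$ exactly when $g\perp\mathcal P_{2N-k}$. In that case the symmetric matrix $G$ is the identity on $\mathcal P_{N-k}$, which gives the block form.

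*Proof of (c).* As in [6, Theorem 3.1], the matrix $\sum_jn_jA_j$ is similar to the symmetric matrix $I-G^{-1/2}W(\theta,n)G^{-1/2}$. Its eigenvalues are less than $1$ exactly when $W(\theta,n)>0$. The direction $-n$ gives the lower bound $-1$. This proves the bijection.

The set $\mathcal C_k$ is convex and open, since $W$ is affine in $\theta$ and the unit sphere is compact. It contains $0$, since $\langle(1-n\cdot v)p^2\rangle>0$ for $p\ne0$.

Finally, let $\theta\in\mathcal C_k$. Each $A_j^T=G^{-1}K_j$ is self-adjoint for the inner product $p^TGq$ and has spectrum in $(-1,1)$. It is therefore a contraction for that inner product. By (2.3),

$$(v^\alpha)^TGv^\alpha\le e_0^TGe_0=1\qquad(|\alpha|\le N).$$

The monomials span $\mathcal P_N$ and $G>0$, so $G$ is bounded independently of $\theta$. So is $K_j$, because $-G<K_j<G$. The affine map $\theta\mapsto(G,K_1,\dots,K_d)$ is injective, and hence $\mathcal C_k$ is bounded. ∎

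## Appendix C. Proof of Theorem 2.3

We use two classical facts.

**(F1)** [19, Chapters I and II]. Let $L$ be a linear functional on polynomials with $L(1)=1$ and $L(p^2)>0$ for $0\ne p\in\mathcal P_N$. Its monic orthogonal polynomials $\pi_0,\dots,\pi_{N+1}$ satisfy (2.6) with all $\beta_l>0$. Every such list of coefficients comes from a probability measure. The first $i$ entries of the list and the moments $L(v),\dots,L(v^i)$ determine each other.

**(F2)** [11, Chapters 1 and 2]. Consider the vectors of the first $2N+1$ moments of probability measures on $[-1,1]$. Such a vector is interior exactly when every nonzero polynomial in $\mathcal P_{2N+1}$ that is nonnegative on $[-1,1]$ has positive integral. The canonical moments $y_1,\dots,y_{2N+1}$ give a bijection from the interior onto $(0,1)^{2N+1}$. The first $i$ canonical moments and the first $i$ moments determine each other. The recurrence coefficients are given by the first line of (2.7). The uniform measure has $y_{2l-1}=\frac12$ and $y_{2l}=\frac l{2l+1}$.

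For a closure of depth $k$, define

$$L(p)=e_0^Tp(A)e_0=\langle p\bmod\chi\rangle .$$

If $\deg p\le2N-k$, the quotient of $p$ by $\chi$ lies in $\mathcal P_{N-k-1}$ and is therefore orthogonal to $\chi$. Hence

$$L(p)=\langle p\rangle\qquad(p\in\mathcal P_{2N-k}). \tag{C.1}$$

The matrix $G=L(YY^T)$ satisfies $Ge_0=e_0$ and $p^TAGq=L(vpq)$. So $AG$ is symmetric, and $G$ obeys (2.5). By Theorem 2.1(b), the closure is dissipative if and only if this $G$ is positive definite.

*(i) ⇔ (ii).* Apply Sylvester's criterion in the monomial basis. The determinants with $2l\le2N-k$ are positive by (C.1), and the others are those in (ii).

*(i) ⇔ (iii).* Under (i) the matrix $A$ is real diagonalizable, so its minimal polynomial $\chi$ has distinct real zeros. Whenever $\chi$ has distinct real zeros $\lambda_i$, the functional $L$ is the interpolatory quadrature $\sum_i\omega_ip(\lambda_i)$. Testing with the Lagrange polynomials shows that $G>0$ exactly when all $\omega_i>0$.

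*(i) ⇒ (iv).* Since $L(\chi q)=0$ for every $q$, the polynomial $\chi$ is the monic orthogonal polynomial of degree $N+1$ for $L$. Now use (F1) and (C.1).

*(iv) ⇒ (i).* Start from any list as in (iv), and let $\nu$ be a probability measure with these coefficients. By (F1), $\nu$ agrees with $\langle\cdot\rangle$ on $\mathcal P_{2N-k}$. Hence $\pi_{N+1}\perp\mathcal P_{N-k-1}$, so $\chi=\pi_{N+1}$ defines a closure of depth $k$. For $p\in\mathcal P_{2N+1}$,

$$\nu(p)=\nu(p\bmod\chi)=\langle p\bmod\chi\rangle=L(p). \tag{C.2}$$

Thus $G>0$.

*The cube.* By (F2), a point of the cube gives an interior moment vector, represented by a measure $\nu$, and a list as in (iv). The last formula in (2.7) reads off the coefficients of the closure with $\chi=\pi_{N+1}$, which is dissipative. By (C.2),

$$p^T(G\pm AG)p=\nu\big((1\pm v)p^2\big)>0\qquad(0\ne p\in\mathcal P_N),$$

so the closure is causal. Also by (C.2), it determines the moment vector. The map is therefore injective.

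Conversely, let $A$ be dissipative and causal. Then $L$ is a probability measure with $N+1$ atoms in $(-1,1)$. A nonzero polynomial that is nonnegative on $[-1,1]$ and vanishes at all these atoms has degree at least $2N+2$. So the moment vector of $L$ is interior. By (C.1) and (F2), its canonical moments form a point of the cube, and that point gives $\pi_{N+1}=\chi$. Strict hyperbolicity follows from (iii). ∎

## Appendix D. Proof of Theorem 2.4

Put $\tau=t/\varepsilon^2$, $w=Qm$ and $c=1/\sqrt3$. The system becomes

$$\partial_\tau m+\varepsilon\sum_jA_j(m)\partial_jm=-w. \tag{D.1}$$

Since $N\ge2$, its first two block equations are exact:

$$\partial_\tau m_0+\varepsilon c\operatorname{div}m_1=0,\qquad\partial_\tau m_1+\varepsilon c\nabla m_0+m_1=-\varepsilon Dm_2. \tag{D.2}$$

Here $D$ is a homogeneous first order operator with constant coefficients.

A symmetrizable hyperbolic system with data in $H^s$, $s>d/2+1$, has a unique local solution, which continues as long as $\|m\|_s$ stays bounded [20, Chapter 2]. We use the Moser product, composition and commutator estimates from the same source. The energy identities below are justified by mollification, as they are there.

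Suppose that on $[0,\tau_1]$

$$\mathcal X:=\sup\|m\|_s^2+\int_0^{\tau_1}\|w\|_s^2\,d\tau\le\Lambda .$$

We take $\varepsilon\le1$ small depending on $\Lambda$, and in particular $\varepsilon\Lambda\le1$. Constants denoted by $C$ are independent of $\Lambda$, $\tau_1$ and $\varepsilon$. We will show that $\mathcal X\le C$.

**Step 1: the $H^{s-1}$ norm.** From (D.2),

$$\frac12\frac d{d\tau}\big(\|m_0\|_{s-1}^2+\|m_1\|_{s-1}^2\big)+\|m_1\|_{s-1}^2\le C\varepsilon\|w\|_s^2 .$$

Therefore $\sup\|m_0\|_{s-1}^2+\int\|m_1\|_{s-1}^2\,d\tau\le C$. Since $H^{s-1}$ is an algebra, Duhamel's formula for $w$ gives

$$\|w(\tau)\|_{s-1}\le Me^{-\tau}+\varepsilon\int_0^\tau e^{\tau'-\tau}\,\varphi(\|m\|_{s-1})\,\|\nabla m\|_{s-1}\,d\tau', \tag{D.3}$$

where the nondecreasing function $\varphi$ depends only on the closure and $s$. The last term is at most $1$ when $\varepsilon$ is small in terms of $\Lambda$. Hence $\|m\|_{s-1}+\|m\|_{L^\infty}\le C$. In particular, $m$ stays in a compact set that does not depend on $\Lambda$.

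**Step 2: an integrable quantity.** Take the $H^{s-1}$ product of the second equation in (D.2) with $\varepsilon\nabla m_0$, and use the first equation. With all products and norms in $H^{s-1}$,

$$\varepsilon\frac d{d\tau}(m_1,\nabla m_0)+c\varepsilon^2\|\nabla m_0\|^2=c\varepsilon^2\|\operatorname{div}m_1\|^2-\varepsilon(m_1+\varepsilon Dm_2,\nabla m_0).$$

Integrating, and using Young's inequality and Step 1, we get

$$\varepsilon^2\int\|\nabla m_0\|_{s-1}^2\,d\tau\le C(1+\varepsilon\Lambda)\le C.$$

Also $\varepsilon^2\int\|\nabla w\|_{s-1}^2\,d\tau\le C\varepsilon^2\Lambda\le C$. Young's convolution inequality in (D.3) now bounds $\int\|w\|_{s-1}^2\,d\tau$. Altogether,

$$b:=\|w\|_{s-1}+\varepsilon\|\nabla m\|_{s-1}\quad\text{satisfies}\quad\int_0^{\tau_1}b^2\,d\tau\le C. \tag{D.4}$$

By the Sobolev inequality and (D.1), we have $|w|+\varepsilon|\nabla m|+|\partial_\tau m|\le Cb$ pointwise.

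**Step 3: the highest derivatives.** Normalize the symmetrizer by $H=A_0/(e_0^TA_0e_0)$, so that $H_{00}\equiv1$. By (H) and $(A_j)_{00}=0$, both $QHe_0$ and $(HA_j)_{00}$ vanish when $w=0$. Consequently

$$|QHe_0|\le C|w|,\qquad|\partial_j(HA_j)_{00}|\le C\big(|\nabla w|+|w||\nabla m|\big). \tag{D.5}$$

Let $|\alpha|=s$ and $U=\partial^\alpha m$. Then $\partial_\tau U+\varepsilon\sum_jA_j\partial_jU+QU=F$, where

$$F=\varepsilon\sum_j[A_j(m),\partial^\alpha]\partial_jm .$$

The first row of $A_j$ is constant, so $F=QF$. The commutator estimate gives

$$\|F\|_0\le C\varepsilon\|\nabla m\|_{L^\infty}\|m\|_s\le Cb\|m\|_s.$$

The energy identity is

$$\frac d{d\tau}\int U^THU\,dx=\int\Big[U^T\Big(\partial_\tau H+\varepsilon\sum_j\partial_j(HA_j)\Big)U-2U^THQU+2U^THF\Big]dx .$$

Split $U$ into its component along $e_0$ and $QU$. From $H_{00}\equiv1$ and (D.5) we obtain, with $c_0>0$ independent of $\Lambda$,

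$$
\begin{aligned}
|U^T(\partial_\tau H)U|&\le Cb|U||QU|,\\
\varepsilon|U^T\partial_j(HA_j)U|&\le Cb|U||QU|+C\big(\varepsilon|\nabla w|+b^2\big)|U|^2,\\
-2U^THQU&\le-c_0|QU|^2+Cb|U||QU|,\\
|U^THF|&\le C\big(|QU|+b|U|\big)|F|.
\end{aligned}
$$

We also have $\|\nabla w\|_{L^\infty}\le C\|w\|_s$ and $\varepsilon\|U\|_0\le Cb$. It follows that

$$\frac d{d\tau}\int U^THU\,dx+c_0\|QU\|_0^2\le Cb\|m\|_s\|w\|_s+Cb^2\|m\|_s^2 .$$

Put $E=1+\sum_{|\alpha|=s}\int U^THU\,dx$. Step 1 gives $\|m\|_s^2\le CE$. Moreover $\|w\|_s^2\le C\big(b^2+\sum_{|\alpha|=s}\|QU\|_0^2\big)$. Summing over $\alpha$ and using Young's inequality, we find $c_1>0$, independent of $\Lambda$, such that

$$\frac{dE}{d\tau}+c_1\|w\|_s^2\le Cb^2E.$$

By (D.4) and Gronwall's lemma, $\mathcal X\le C_*$ for a constant $C_*\ge M^2$ that does not depend on $\Lambda$. Choose $\Lambda=2C_*$ and fix $\varepsilon_0$ accordingly. Since $\mathcal X$ is continuous in $\tau_1$, the bound $\mathcal X\le C_*$ persists throughout the interval of existence. The solution is therefore global. Returning to the variable $t$ and using (D.4) gives (2.9).

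**Step 4: the diffusion limit.** From now on write $|u|_r=\big(\int_0^\infty\|u\|_r^2\,dt\big)^{1/2}$. By (D.2), the function $h=m_0-\varepsilon c\operatorname{div}m_1-\rho$ satisfies

$$\partial_th-\frac13\Delta h=\operatorname{div}\Psi,\qquad\Psi=cDm_2+\frac{\varepsilon c}3\nabla\operatorname{div}m_1 .$$

By (2.9) we have $|\Psi|_{s-2}\le C\varepsilon$, and also $\|h(0)\|_{s-2}\le C\varepsilon$. The energy estimate for the heat equation gives $\sup_t\|h\|_{s-2}\le C\varepsilon$. This completes the proof of (a).

**Step 5: the size of the closure term.** Assume the hypotheses of (b), and put $\kappa=N-k$. Let $f_l$, $l\ge0$, be the moment blocks of $f$. The energy identity for the kinetic equation gives

$$\sup_t\sum_{l\ge0}\|f_l\|_s^2+\varepsilon^{-2}\sum_{l\ge1}|f_l|_s^2\le C.$$

These moments satisfy (D.2), so the first computation in Step 2 also gives $|\nabla f_0|_{s-1}\le C$.

We claim that, for $0\le i\le\kappa$,

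$$|\nabla m_l|_{s-1-i}\le C\varepsilon^i\quad(i\le l\le N),\qquad|\nabla f_l|_{s-1-i}\le C\varepsilon^i\quad(l\ge i). \tag{D.6}$$

The case $i=0$ has been proved. Let $1\le i\le\kappa$ and $i\le l\le N$. Then $(\varepsilon^2\partial_t+1)m_l$ is $\varepsilon$ times a combination of first derivatives of blocks of degree at least $i-1$. For $l=N$ this holds because the closure has depth $k$.

The coefficients are bounded in $H^s$, so multiplication by them is bounded on $H^r$ for $0\le r\le s$. Since $m_l(0)=0$, Duhamel's formula and the case $i-1$ give $|m_l|_{s-i}\le C\varepsilon^i$. The same argument applies to $f_l$. This proves (D.6).

**Step 6: descent to the density.** Put $u_l=m_l-f_l$. For each $1\le l\le N$, the vector $(u_0,\dots,u_l)$ solves the scaled linear $P_l$ system with zero initial data and a forcing $\varepsilon^{-1}F_l$ in its last block.

For $l<N$, the term $F_l$ is a constant combination of first derivatives of $u_{l+1}$. The term $F_N$ consists of first derivatives of $f_{N+1}$ and the last block of $-\sum_j(A_j(m)-J_j)\partial_jm$. By (D.6),

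$$|F_N|_{s-1-\kappa}\le C\varepsilon^\kappa .$$

The $P_l$ system is symmetric and its last block is damped. Its energy estimate is

$$\sup_t\|u_0\|_r+\varepsilon^{-1}|u_l|_r\le C|F_l|_r. \tag{D.7}$$

Hence $|F_{l-1}|_{r-1}\le C\varepsilon|F_l|_r$ for $2\le l\le N$. Applying this $N-1$ times gives

$$|F_1|_{s-\kappa-N}\le C\varepsilon^{\kappa+N-1}.$$

Since $\kappa+N=2N-k$, estimate (D.7) with $l=1$ yields (2.10). ∎
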